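# Sharp Convergence Thresholds for Distributed $L^k$-Quantile Regression, and a Proximal Algorithm That Removes Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L^k$-quantile regression, $1<k\le2$, lies between quantile and expectile regression. When $N=nV$ observations are stored on $V$ machines, it can be fitted by repeatedly averaging the minimizers of gradient-corrected local losses. We determine when this iteration converges, allowing the dimension $p$ to be proportional to $n$. Apart from a boundary case, the pooled estimator is a stable fixed point with probability tending to one if and only if two conditions hold. First, $n/p$ must exceed an explicit critical ratio, which equals $2$ for least squares and grows like $(2+o(1))^{1/(k-1)}$ as $k\downarrow1$. Second, $p=o(N^{k-1})$. When $p/N^{k-1}\to\infty$, neither larger local samples nor a fixed damping factor restores stability, and for continuous designs the iteration fails to converge from almost every starting point. We then give a proximal modification with the same communication per round. It converges to the pooled estimator at a dimension-free linear rate for every limiting ratio $n/p>1$, without the second condition.

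## 1. Introduction

When a sample is spread over many machines, one would like to reproduce the pooled estimator while exchanging only a few vectors of length $p$. Averaging the local estimators once loses accuracy if the local samples are small (Rosenblatt and Nadler, 2016). Multi-round methods instead let each machine minimize its own loss after a linear correction that matches the global gradient. This is the idea behind DANE (Shamir et al., 2014), the communication-efficient surrogate likelihood (CSL) of Jordan et al. (2019), and CEASE (Fan et al., 2023).

Skewness and heteroscedasticity call for asymmetric losses. The $L^k$-quantile loss (Jiang et al., 2021) is
$$\ell_{\tau,k}(s)=\Psi_\tau(s)|s|^k,\qquad \Psi_\tau(s)=|\tau-\mathbf 1\{s<0\}|.$$
It gives quantile regression at $k=1$ and expectile regression at $k=2$. Atanane, Mkhadri and Oualkacha (2026) combine it with the averaged surrogate iteration. Their theory concerns one surrogate step with $p$ and $V$ fixed, and they leave convergence of the iteration open. They also report that its error can increase by eight orders of magnitude when the local samples shrink.

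Earlier theory does not decide the question. Fan et al. (2023) give sufficient conditions for contraction that require local and pooled Hessians to be uniformly close. For $k<2$ these Hessians blow up on $N$ hyperplanes. Analyses of nonsmooth losses, such as Chen et al. (2022) and Tan et al. (2022), modify the step or smooth the loss, and they bound the statistical error when $n\gg p$.

For $p$ proportional to $n$, the closest work concerns the bias of averaged inverse Hessians (Dereziński and Mahoney, 2019; Zhang and Pilanci, 2023; Niu et al., 2025). For Gaussian least squares, the critical ratio $2$ can be read from the mean of an inverse Wishart matrix. For other losses, the difficulty is that the Hessian weights depend on the data through the iterates. Theorem 3.3 of Zhang and Pilanci (2023), for example, assumes a Lipschitz Hessian and an iterate independent of the data.

We show that the iteration has three phases, separated by a critical ratio $\kappa_*$ and by the dimension $N^{k-1}$.

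| Local sample size | Dimension | Behavior near the pooled estimator |
|---|---|---|
| $n/p>\kappa_*$ | $p\ll N^{k-1}$ | Linear convergence, with an explicit factor |
| $n/p>\kappa_*$ | $N^{k-1}\ll p\ll N$ | Instability, confined to distance $o_p(\sqrt{p/N})$ |
| $1<n/p<\kappa_*$ | $p\ll N$ | Instability; for homoscedastic errors, repulsion to a constant distance |

The first threshold measures a price of robustness: the required local sample size is exponential in $1/(k-1)$. The second has no counterpart for losses of bounded curvature, and we know of no earlier result that identifies it. It arises because the smallest pooled residual is $O_p(1/N)$, so one observation gives the Hessian an eigenvalue of order at least $p/N^{k-1}$. Both thresholds also govern the SCAD iteration near the oracle estimator.

Finally, we remove both obstructions. The modified algorithm reaches accuracy $\delta$ in $O(\log(1/\delta))$ rounds, with $O(p)$ numbers per machine in each round. For worst-case data, the $\ell_k$-regression protocol of Ghadiri et al. (2024) has a cost polynomial in $1/\delta$.

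Section 2 defines the iteration and Section 3 its modification. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. observations from the model $Y=X^\top\beta^\star+\varepsilon$, with $X\in\mathbb R^p$. Each of $V$ machines holds $n$ of them. Fix $\tau\in(0,1)$ and $k\in(1,2]$. Write $\psi=\ell'_{\tau,k}$ and $r_i(\beta)=Y_i-X_i^\top\beta$. The local and global objectives are
$$\mathcal R_\nu(\beta)=\frac1n\sum_{i\text{ on machine }\nu}\ell_{\tau,k}(r_i(\beta)),\qquad \mathcal R_N=\frac1V\sum_{\nu=1}^V\mathcal R_\nu .$$
The pooled estimator $\hat\beta$ minimizes $\mathcal R_N$.

Given a point $\beta$ and a broadcast vector $g$, the local steps and their average are
$$u_\nu(\beta,g)=\arg\min_u\big\{\mathcal R_\nu(\beta+u)+[g-\nabla\mathcal R_\nu(\beta)]^\top u\big\},\qquad \bar u=\frac1V\sum_\nu u_\nu. \tag{2.1}$$
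We work on the event that all local designs have rank $p$, whose probability will tend to one. On it, each $\mathcal R_\nu$ is strictly convex and superlinear, so $u_\nu$ is well defined and continuous. For a fixed damping factor $\alpha\in(0,1]$, the iteration is
$$\beta^{t+1}=\Phi(\beta^t),\qquad \Phi(\beta)=\beta+\alpha\,\bar u(\beta,\nabla\mathcal R_N(\beta)). \tag{2.2}$$
The case $\alpha=1$ is the unpenalized outer iteration of Atanane et al. (2026), with the local problems solved exactly.

Strict convexity gives $g^\top u_\nu<0$ for $g\ne0$. Hence $\hat\beta$ is the only fixed point of $\Phi$ and the only possible limit of (2.2). We call a fixed point *stable* if iterates started near it remain near it and converge to it. We call $\hat\beta$ *unstable* if $\Phi$ is $C^1$ near $\hat\beta$ and $D\Phi(\hat\beta)$ has an eigenvalue below $-1$. An unstable point is not stable.

## 3. A Proximal Algorithm

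To keep very small residuals from destabilizing the broadcast gradient, each observation stores a scalar score $y_i$ and updates it implicitly. These scores never leave their machine.

> **Algorithm 1.** Given $\beta^0$, $\alpha$ and $\sigma>0$, set $y_i^0=\psi(r_i(\beta^0))$. For $t=0,1,\dots$:
>
> 1. For each observation, solve
> $$z_i+\sigma\psi(z_i)=r_i(\beta^t)+\sigma y_i^t \tag{3.1}$$
> and set $y_i^{t+1}=\psi(z_i)$.
> 2. Aggregate and broadcast $g^t=-N^{-1}\sum_i y_i^{t+1}X_i$.
> 3. Solve (2.1) on each machine and set $\beta^{t+1}=\beta^t+\alpha\,\bar u(\beta^t,g^t)$.

**Remark 1.** Taking $\sigma=0$ gives (2.2). Equation (3.1) evaluates the proximal operator of $\sigma\ell_{\tau,k}$, for which Atanane et al. (2026) give closed forms at $k=3/2$ and $k=2$. The update is the dual step familiar from primal–dual splitting (Chambolle and Pock, 2011), and is related to the effective score of Donoho and Montanari (2016). What is new is the scale $\sigma\asymp p/N$ and the resulting guarantee for the surrogate iteration.

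## 4. Asymptotic Theory

Limits are taken as $N\to\infty$. The law of $(X,\varepsilon)$ may depend on $N$, but the constant $K\ge1$ below does not.

**Assumption 1.** Given $X$, the error has a density with $f(s\mid X)\le K$, $f(0\mid X)\ge1/K$ and $|f(s\mid X)-f(0\mid X)|\le K|s|$. Moreover, $\mathbb E[\psi(\varepsilon)\mid X]=0$ and $\mathbb E[|\varepsilon|^{2k-2}\mid X]\le K$.

**Assumption 2.** $\mathbb EXX^\top=\mathbb I$, and $\mathbb E\exp\{(v^\top X)^2/K^2\}\le2$ for unit vectors $v$. After at most $K$ coordinates are removed, the remaining ones are independent and centered.

**Assumption 3.** $V\ge2$, $\log V=o(n)$, $p/N\to0$, and $p/n\to\gamma\in[0,1)$.

Heteroscedasticity, heavy-tailed errors, an intercept and discrete covariates are allowed. Both algorithms commute with invertible linear changes of the covariates, so Assumption 2 need only hold after such a change. If $\gamma>0$, then $V\to\infty$, but it may do so arbitrarily slowly.

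Let $W=\psi'(\varepsilon)=k(k-1)\Psi_\tau(\varepsilon)|\varepsilon|^{k-2}$. Define $\xi>0$, $A$, $H$ and $\Lambda$ by
$$\mathbb E\frac{\xi W}{1+\xi W}=\frac pn,\quad A=\mathbb E\frac{WXX^\top}{1+\xi W},\quad H=\mathbb E[WXX^\top],\quad \Lambda=\lambda_{\max}(A^{-1}H). \tag{4.1}$$
Equations of this type are standard in random matrix theory (Silverstein and Bai, 1995; Niu et al., 2025). The numbers $\Lambda\ge1$ are bounded, and by passing to a subsequence we assume $\Lambda\to\Lambda_\infty$. If $\gamma=0$, then $\Lambda_\infty=1$. Write $\|v\|_H^2=v^\top Hv$, and put
$$\omega_N=\begin{cases}0,&\text{if }p=o(N^{k-1}),\\ (p/N)^{(k+1)/(4-2k)},&\text{otherwise.}\end{cases}$$
The first case always applies when $k=2$. In both cases $\omega_N=o(\sqrt{p/N})$.

Our first theorem describes one round. It is uniform in the current point, which may therefore depend on all the data.

**Theorem 1 (One-round expansion).** *Let Assumptions 1–3 hold. For every $\delta>0$ there are $h,C_\delta>0$ such that, for large $N$, with probability at least $1-\delta$,*
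$$\big\|\Phi(\hat\beta+v)-\hat\beta-(\mathbb I-\alpha A^{-1}H)v\big\|\le\delta\|v\|+C_\delta\,\omega_N\qquad\text{for all }\|v\|\le h .$$

**Theorem 2 (The three phases).** *Let Assumptions 1–3 hold.*

*(i) **Contraction.** Suppose $\alpha\Lambda_\infty<2$ and $\max(1-\alpha,\alpha\Lambda_\infty-1)<\rho<1$. For every estimator $\beta^0$ with $\|\beta^0-\beta^\star\|=o_p(1)$,*
$$\|\beta^t-\hat\beta\|_H\le\rho^t\|\beta^0-\hat\beta\|_H+O_p(\omega_N),\qquad\text{uniformly in }t\ge0.$$
*If $p=o(N^{k-1})$, the last term vanishes with probability tending to one.*

*(ii) **Instability from the dimension.** Suppose $k<2$ and $\theta=\liminf p/N^{k-1}\in(0,\infty]$. Whatever the value of $\Lambda_\infty$,*
$$\liminf\mathbb P(\hat\beta\text{ is unstable})\ge1-\frac1{1+c(\alpha\theta)^{1/(2-k)}},$$
*where $c>0$ does not depend on $\alpha$ or $\theta$.*

*(iii) **Instability from the local sample size.** If $\alpha\Lambda_\infty>2$, then $\hat\beta$ is unstable with probability tending to one. If also $\varepsilon$ is independent of $X$, there are constants $h>0$ and $\rho>1$ such that, with probability tending to one,*
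$$\|\Phi(\beta)-\hat\beta\|\ge\rho\|\beta-\hat\beta\|\qquad\text{whenever }\|\beta-\hat\beta\|\le h. \tag{4.2}$$

*Consequently, if $\alpha\Lambda_\infty\ne2$, then $\mathbb P(\hat\beta\text{ is stable})\to1$ if and only if $\alpha\Lambda_\infty<2$ and $p=o(N^{k-1})$.*

Instability alone does not exclude convergence from many starting points, because $\Phi$ need not be globally smooth or injective. The next theorem excludes it, for every sample size.

**Theorem 3 (Nonconvergence).** *Suppose $(X,Y)$ has a Lebesgue density, $V\ge3$ and $3\le p<n$. Almost surely, if $\hat\beta$ is unstable, the starting points from which (2.2) converges form a Lebesgue null set. If (4.2) also holds, then $\limsup_t\|\beta^t-\hat\beta\|\ge h$ for almost every starting point.*

For $\alpha=1$, the condition on $\Lambda$ is a lower bound on the local sample size.

**Theorem 4 (The critical ratio).** *Under Assumptions 1 and 2, there is a number $\kappa_*$, determined by the law of $(X,W)$, such that $\Lambda<2$ if and only if $n/p>\kappa_*$.*

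*(i) If $\varepsilon$ is independent of $X$, then $\kappa_*$ is the unique solution of*
$$\mathbb E\frac{\kappa W}{\kappa\,\mathbb EW+2W}=\frac12 . \tag{4.3}$$
*In this case $\kappa_*\ge2$, with equality only for $k=2$, $\tau=1/2$.*

*(ii) As $k\downarrow1$, $\kappa_*^{\,k-1}\to2$, uniformly over all dimensions and all laws satisfying the two assumptions with the same $K$.*

**Remark 2.** For Gaussian errors and $\tau=1/2$, the solution of (4.3) is roughly $2.6$, $10$ and $140$ at $k=1.5$, $1.2$ and $1.1$.

**Remark 3.** Theorem 1 shows that the factor $\Lambda_\infty-1$ in Theorem 2(i), with $\alpha=1$, cannot be improved. For small $p/n$ we have $\xi\asymp p/n$ and $H-A=\mathbb E[\xi W^2(1+\xi W)^{-1}XX^\top]$. Integrating near $\varepsilon=0$ gives
$$\Lambda-1\asymp\begin{cases}p/n,&k>3/2,\\ (p/n)\log(n/p),&k=3/2,\\ (p/n)^{(k-1)/(2-k)},&k<3/2.\end{cases}$$
The order $p/n$ obtained for smooth losses by Fan et al. (2023) therefore fails by a power when $k<3/2$. The exponent $3/2$ is also critical in the Bahadur–Kiefer theory of Arcones (1996).

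We next consider variable selection. Let $\beta^\star$ have support $\mathcal S$ of size $m$, let $p$ be arbitrary, and let $\hat\beta^o$ be the pooled estimator restricted to $\mathcal S$. The SCAD iteration takes $\alpha=1$ and adds $\sum_l\mathrm{pen}'_\lambda(|\beta_l|)\,|\beta_l+u_l|$ to (2.1). Here $\mathrm{pen}'_\lambda$ equals $\lambda$ on $[0,\lambda]$ and vanishes beyond $a\lambda$.

**Corollary 1.** *Let Assumptions 1–3 hold for the active covariates, with $m$ in place of $p$, and let $\Lambda_\infty\ne2$. Suppose that the usual oracle event (Fan et al., 2014),*
$$\min_{l\in\mathcal S}|\hat\beta^o_l|>a\lambda,\qquad\max_{l\notin\mathcal S}|\nabla_l\mathcal R_N(\hat\beta^o)|<\lambda,$$
*has probability tending to one. Then $\hat\beta^o$ is a stable fixed point of the SCAD iteration with probability tending to one if and only if $\Lambda_\infty<2$ and $m=o(N^{k-1})$.*

A sufficiently small constant $\alpha$ always gives $\alpha\Lambda_\infty<2$. By Theorem 2(ii), no constant $\alpha$ removes the other threshold. Algorithm 1 does.

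**Theorem 5 (Convergence of the proximal algorithm).** *Let Assumptions 1–3 hold with $\gamma>0$, and let $\alpha\Lambda_\infty<2$. Take $\sigma=p/(sN)$, where $s>0$ is any sufficiently small constant. There is a constant $\rho<1$ such that, for every estimator $\beta^0$ with $\|\beta^0-\beta^\star\|=o_p(1)$, Algorithm 1 satisfies*
$$\mathbb P\big(\|\beta^t-\hat\beta\|\le\rho^t\text{ for all }t\ge0\big)\to1 .$$

**Remark 4.** If $\gamma=0$ and $\log N=o(p)$, each machine can cut its sample into blocks of size $2p$ and average the steps (2.1) over its full blocks. The proof of Theorem 5 uses the local problems only through (A.5), which holds for these blocks. The conclusion therefore persists, with $\Lambda$ computed at $p/n=1/2$.

## 5. Discussion

The two thresholds have different consequences. Too few observations per machine can destroy consistency. Exceeding the dimension $N^{k-1}$ destroys convergence but preserves the pooled rate of estimation, so a run that never settles may still be statistically accurate.

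The convergence results assume exact local solves and a consistent pilot. By Lemma 3, pooling any diverging number of machines provides such a pilot. We do not treat the boundary $\alpha\Lambda_\infty=2$ or a finite budget of inner ADMM iterations, and Corollary 1 is a local statement. The quantity $\omega_N$ bounds the amplitude of the persistent oscillation from above; we have not proved a matching lower bound.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $N$ or on the small parameters $\eta,\delta,s$, unless a subscript says so. For a set $B$ of observations, $\mathbf X_B$ is the matrix with rows $X_i^\top$, $i\in B$. For a sample of size $M\in\{n,N\}$, put
$$S(w)=M^{-1}\sum_{i\le M}w_iX_iX_i^\top .$$
An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-bM}$ for large $M$, where $b>0$ may depend on $\eta$. Since $\log V=o(n)$, such an event holds on all machines with probability tending to one. Let $\phi(x)=x\log(e/x)$ and $e_\eta=\eta^{k-1}\log(e/\eta)$.

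Write $\psi[a,b]=(\psi(a)-\psi(b))/(a-b)$, with $\psi[a,a]=\psi'(a)$ for $a\ne0$ and $\psi[0,0]=0$. Then
$$|\psi(a)-\psi(b)|\le C|a-b|^{k-1},\qquad 0\le\psi[a,b]\le C_1|a|^{k-2}. \tag{A.1}$$
The second bound follows from the mean value theorem if $|a-b|\le|a|/2$, and from the first bound otherwise. For the local or pooled loss,
$$\nabla\mathcal R(\beta')-\nabla\mathcal R(\beta)=S(w)(\beta'-\beta),\qquad w_i=\psi[r_i(\beta),r_i(\beta')]. \tag{A.2}$$

Assumption 1 gives $c\le\mathbb E[W\mid X]\le C$, and $\mathbb P(W<x\mid X)\to0$ uniformly as $x\downarrow0$. Hence $\xi\asymp p/n$ and $c\mathbb I\preceq A\preceq H\preceq C\mathbb I$.

For small $\eta$, put $L=2(\eta/4K)^{k-2}$, $\bar W=W\wedge L$ and $B_\eta=\{i:|\varepsilon_i|<\eta/4K\}$. Then $\bar W_i=W_i$ outside $B_\eta$, and $|B_\eta|\le\eta M$ w.o.p. Also $\mathbb E[W-\bar W\mid X]\le C\eta^{k-1}$. In particular, $\|A-H\|\to0$ if $\gamma=0$.

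Let $\mathcal W_\eta$ consist of the $w\in[0,\infty)^M$ with $|w_i-W_i|\le\eta$ outside at most $2\eta M$ *exceptional* indices. There is $h_\eta>0$ such that, if $|B_\eta|\le\eta M$ and $0\le\sigma\le h_\eta$, then for $a,b\in\mathbb R^M$,
$$\|a-\varepsilon\|,\ \|b-\varepsilon\|\le h_\eta\sqrt M\quad\Longrightarrow\quad\Big(\frac{\psi[a_i,b_i]}{1+\sigma\psi[a_i,b_i]}\Big)_i\in\mathcal W_\eta. \tag{A.3}$$
Indeed, outside $\eta M/2$ indices, both $a_i$ and $b_i$ are within $2h_\eta/\sqrt\eta$ of $\varepsilon_i$. Away from zero, $\psi'$ is bounded and uniformly continuous. For large $M$, (A.3) remains true if any two weights are replaced by zero.

**Lemma 1.** *Let $p/M\to0$ and fix a small $\eta$. W.o.p.,*
$$\|S(w\mathbf 1_{B^c})-H\|\le Ce_\eta$$
*for every $w\in\mathcal W_\eta$ and every set $B$ of size at most $4\eta M$ that contains $B_\eta$ and the exceptional indices of $w$. In particular, $S(w)\succeq H-Ce_\eta\mathbb I$.*

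### Proof of Lemma 1

Bernstein's inequality and a net of the sphere give $\|S(\bar W)-\mathbb ES(\bar W)\|\le\eta$ w.o.p. The mean is within $C\eta^{k-1}$ of $H$. By Lemma 6(a), deleting $B$ changes $S(\bar W)$ by at most $L\|\mathbf X_B\|^2/M\le Ce_\eta$. Replacing $\bar W$ by $w$ outside $B$ changes it by at most $C\eta$. ∎

The next lemma allows the weights to be chosen after seeing the data, with arbitrarily large values on a positive fraction of the observations.

**Lemma 2.** *Let $\gamma>0$ and fix a small $\eta$. With probability tending to one, simultaneously for all choices of $w_\nu\in\mathcal W_\eta$ on the $V$ machines,*
$$S_\nu(w_\nu)\succeq c\mathbb I,\qquad\Big\|\frac1V\sum_\nu S_\nu(w_\nu)^{-1}-A^{-1}\Big\|\le Ce_\eta .$$

### Proof of Lemma 2

The first three steps concern one machine.

*Step 1: the smallest eigenvalue.* Let $G_1$ and $G_2$ be the sums $n^{-1}\sum X_iX_i^\top$ over fixed disjoint sets of $\lfloor(n+2p)/3\rfloor$ and $\lfloor(n-p)/3\rfloor$ rows. By Lemma 6(c), for some $c_1>0$ the span $E$ of the eigenvectors of $G_1$ with eigenvalues below $c_1$ has expected dimension $o(n)$. Replacing a row changes this dimension by at most one. McDiarmid's inequality therefore makes $\dim E/n$ smaller than any given constant w.o.p.

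Condition on $G_1$. Bernstein's inequality and a net of $E$ give $v^\top G_2v\ge c\|v\|^2$ on $E$ w.o.p., and $\|G_2\|\le C$ w.o.p. For $v=v_1+v_2$ with $v_1\perp E$ and $v_2\in E$, we obtain
$$\|v_1\|\le C\|G_1^{1/2}v\|,\qquad\|v_2\|\le C\|G_2^{1/2}v\|+C\|v_1\|.$$
Thus $G_1+G_2\succeq c\mathbb I$ with probability at least $1-e^{-b_0n}$.

Choose $\eta_0<(1-\gamma)/4$ with $\phi(\eta_0)<b_0/2$. A union bound gives $S(\mathbf 1_{B^c})\succeq c\mathbb I$ for all $|B|\le\eta_0n$, w.o.p. For a small constant $w_0$, at most $\eta_0n/2$ of the $W_i$ are below $2w_0$, w.o.p. Hence, if $\eta\le\min(w_0,\eta_0/12)$,
$$S(w\mathbf 1_{B^c})\succeq c\mathbb I\qquad\text{for all }w\in\mathcal W_\eta,\ |B|\le4\eta n,\quad\text{w.o.p.}$$

*Step 2: the exceptional weights.* Fix a unit vector $g$. For $|B|=\lceil3\eta n\rceil$, put $G_B=S(\bar W\mathbf 1_{B^c})$, $U=\mathbf X_B/\sqrt n$ and $u_B=G_B^{-1}g$, with $u_B=0$ if $G_B$ is singular. The vector $u_B$ is independent of $U$. A Chernoff bound and a union bound therefore give $\|Uu_B\|^2\le C\phi(\eta)\|u_B\|^2$ for all such $B$, w.o.p.

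By Step 1 and Lemma 6, also $c\mathbb I\preceq G_B\preceq CL\mathbb I$ and $UU^\top\succeq c\mathbb I$. For every diagonal $D\succeq0$, Woodbury's identity yields
$$0\le g^\top G_B^{-1}g-g^\top(G_B+U^\top DU)^{-1}g\le(Uu_B)^\top(UG_B^{-1}U^\top)^{-1}Uu_B\le CL\phi(\eta)\le Ce_\eta .$$

Given $w\in\mathcal W_\eta$, choose $B$ containing $B_\eta$ and the exceptional indices. Apply the last display twice, with the weights $w$ and $\bar W$ on $B$. Outside $B$ the two weight vectors differ by at most $\eta$, which changes the inverses by at most $C\eta$. Therefore
$$\sup_{w\in\mathcal W_\eta}\big|g^\top\{S(w)^{-1}-S(\bar W)^{-1}\}g\big|\le Ce_\eta\quad\text{w.o.p.}$$

*Step 3: the truncated weights.* This is the classical resolvent calculation. Let $Q=(S(\bar W)+\eta\mathbb I)^{-1}$, and let $Q_i$ be the same matrix without observation $i$. Step 1 gives $\|Q-S(\bar W)^{-1}\|\le C\eta$ w.o.p. By the Sherman–Morrison formula,
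$$0\le g^\top(Q_i-Q)g\le L(X_i^\top Q_ig)^2/n .$$
The martingale differences of $g^\top Qg$ are thus conditionally subexponential with norm at most $CL/(n\eta^2)$. Bernstein's inequality gives $|g^\top(Q-\mathbb EQ)g|\le\eta$ w.o.p. The display also gives $\|\mathbb EQ_1-\mathbb EQ\|\to0$.

Put $\zeta=\mathbb E\operatorname{tr}Q/n$ and $q=X_1^\top Q_1X_1/n$. Step 1 gives $\zeta\le C$. Assumption 2 implies $\operatorname{Var}(X^\top GX)\le Cp\|G\|^2$ for deterministic $G$. Removing an observation changes $\operatorname{tr}Q$ by at most $1/\eta$. Together with the Efron–Stein inequality, these facts give $q-\zeta\to0$ in $L^2$. With $A'=\mathbb E[\bar W(1+\zeta\bar W)^{-1}XX^\top]$,
$$\mathbb I=\eta\,\mathbb EQ+\mathbb E\frac{\bar W_1Q_1X_1X_1^\top}{1+q\bar W_1}=(\mathbb EQ)(\eta\mathbb I+A')+o(1).$$
The error is small in operator norm, by Cauchy–Schwarz applied to bilinear forms.

Taking the trace of the first equality gives
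$$\frac pn=\eta\zeta+\mathbb E\frac{\zeta\bar W}{1+\zeta\bar W}+o(1)=\mathbb E\frac{\zeta W}{1+\zeta W}+O(\eta).$$
The derivative of $x\mapsto\mathbb E[xW/(1+xW)]$ is bounded below on bounded intervals. Hence $|\zeta-\xi|\le C\eta$. Since $\xi\ge c$ and $\mathbb P(W>L\mid X)\le\eta$, it follows that $\|A'-A\|\le C\eta$ and $\|\mathbb EQ-A^{-1}\|\le C\eta$. We have proved that, for each unit $g$,
$$\sup_{w\in\mathcal W_\eta}|g^\top\{S(w)^{-1}-A^{-1}\}g|\le Ce_\eta \tag{A.4}$$
with probability at least $1-e^{-bn}$, where $b$ does not depend on $g$.

*Step 4: averaging.* Take a $1/4$-net of the sphere with at most $9^p$ points. The probability that (A.4) fails on more than $\eta V$ machines for some net point is at most $9^p2^Ve^{-b\eta N}\to0$. By Step 1, the failing machines contribute at most $C\eta$ to the average. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. This proves the lemma. ∎

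By (A.2), (A.3) and Lemmas 1 and 2, with probability tending to one all $\mathcal R_\nu$ are $c$-strongly convex on a fixed ball around $\beta^\star$. So $\|u_\nu(\beta,g)\|\le C\|g\|$ when $\|\beta-\beta^\star\|$ and $\|g\|$ are small. The optimality condition for (2.1) then reads $S_\nu(w_\nu)u_\nu=-g$, with $w_\nu\in\mathcal W_\eta$. Consequently, if $\gamma>0$, for every $\delta>0$ there is $h>0$ such that, with probability tending to one,
$$\|\bar u(\beta,g)+A^{-1}g\|\le\delta\|g\|\qquad\text{whenever }\|\beta-\beta^\star\|\le h,\ \|g\|\le h. \tag{A.5}$$

We now study the pooled residuals $\hat r_i=r_i(\hat\beta)$, using the leave-one-out approach of El Karoui et al. (2013). Let $\bar p=p+\log N$. For $k<2$, put
$$t_*=(\bar p/N)^{1/(2-k)},\qquad\mathcal I(t)=\{i:|\hat r_i|\le t\}.$$

**Lemma 3.** *We have $\|\hat\beta-\beta^\star\|=O_p(\sqrt{p/N})$. There is an event $\mathcal G$, of probability tending to one, on which almost surely no $\hat r_i$ vanishes. If $k<2$, then:*

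*(a) $\mathbb E[\mathbf 1_{\mathcal G}|\mathcal I(t)|]\le CNt$ for all $t\ge t_*$;*

*(b) $\liminf\mathbb P(\min_i|\hat r_i|\le a/N)\ge1-(1+2a/K)^{-1}$ for every fixed $a>0$.*

### Proof of Lemma 3

Let $\mathcal G_1$ be the event that Lemma 6(a) holds for all $j\le N$, and that Lemma 1 and $|B_\eta|\le\eta N$ hold for one small constant $\eta$. Then $\mathbb P(\mathcal G_1^c)=O(N^{-3})$. On $\mathcal G_1$, the pooled loss with at most two observations deleted is $c$-strongly convex on a fixed ball around $\beta^\star$.

Put $\Gamma_i=\psi(\varepsilon_i)X_i/N$ and $h_N=(p/N)^{1/4}$, and define
$$\mathcal G=\mathcal G_1\cap\Big\{\Big\|\sum_i\Gamma_i\Big\|\le2h_N,\ \max_i\|\Gamma_i\|\le h_N\Big\}.$$
The $\Gamma_i$ are centered and $\mathbb E\|\Gamma_i\|^2\le Cp/N^2$. Hence $\mathbb P(\|\Gamma_1\|>h_N)=o(1/N)$ and $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, strong convexity gives $\|\hat\beta-\beta^\star\|\le C\|\sum\Gamma_i\|=O_p(\sqrt{p/N})$.

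Let $\hat\beta_{-i}$ and $\hat\beta_{-ij}$ be the minimizers of least norm after deleting the indicated observations. On $\mathcal G$, they are all within $Ch_N$ of $\beta^\star$. Put $\tilde r_i=r_i(\hat\beta_{-i})$. It has density at most $K$, since $\hat\beta_{-i}$ is independent of observation $i$.

By (A.2), $S(w)(\hat\beta-\hat\beta_{-i})=\psi(\hat r_i)X_i/N$ for a matrix $S(w)\succeq c\mathbb I$. Since $\|X_i\|^2\le C\bar p$, on $\mathcal G$ we have
$$\tilde r_i=\hat r_i+\pi_i\psi(\hat r_i),\quad0\le\pi_i\le C\bar p/N,\qquad\|\hat\beta-\hat\beta_{-i}\|^2\le C|\tilde r_i|^k/N. \tag{A.6}$$
For the last bound, use $c\|\hat\beta-\hat\beta_{-i}\|^2\le\psi(\hat r_i)(\tilde r_i-\hat r_i)/N$ and $|\hat r_i|\le|\tilde r_i|$. The same relations hold after one observation has already been deleted.

By (A.6), $\hat r_i=0$ forces $\tilde r_i=0$, which has probability zero. Also, $|\hat r_i|\le t$ with $t\ge t_*$ implies $|\tilde r_i|\le Ct$. This proves (a).

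For (b), set $t=a/N$, $f_0=\mathbb Ef(0\mid X)$ and $Z=\mathbf 1_{\mathcal G}\sum_i\mathbf 1\{|\tilde r_i|\le t\}$. For deterministic $\beta$, Assumption 1 gives
$$\mathbb P(|r_1(\beta)|\le t)=2t\{f_0+O(t+\|\beta-\beta^\star\|)\}. \tag{A.7}$$
Let $\mathcal F$ be the event that $\|\sum_{i\ge2}\Gamma_i\|\le h_N$, $\max_{i\ge2}\|\Gamma_i\|\le h_N$ and $\|\hat\beta_{-1}-\beta^\star\|\le Ch_N$. It is independent of observation 1. Moreover $\mathbb P(\mathcal F)\to1$ and $\mathbb P(\mathcal F\setminus\mathcal G)=o(1/N)$. Thus $\mathbb EZ\ge2af_0-o(1)$.

For the second moment, let $d_i=r_i(\hat\beta_{-12})$ for $i=1,2$, and let $\Delta=\hat\beta_{-1}-\hat\beta_{-12}$. Then $\tilde r_1=d_1-X_1^\top\Delta$. On $\mathcal G$, (A.6) gives $\|\Delta\|\le C|d_2|^{k/2}N^{-1/2}$. Since $\Delta$ is independent of $X_1$, we have $|X_1^\top\Delta|\le C\sqrt{\log N}\|\Delta\|$ outside an event of probability $O(N^{-3})$. The same holds with 1 and 2 exchanged.

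Outside these exceptional events, $\mathcal G$ and $|\tilde r_1|,|\tilde r_2|\le t$ imply that $d=\max(|d_1|,|d_2|)$ satisfies
$$d\le t+C\sqrt{\log N/N}\;d^{k/2}.$$
If $d\ge t$, the last term is at most $C_a\sqrt{\log N}\,N^{(1-k)/2}d=o(d)$. Hence $d\le(1+o(1))t$. The variables $d_1,d_2$ are independent given the other observations, so (A.7) yields $\mathbb E[Z(Z-1)]\le(2af_0)^2+o(1)$. Therefore
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+\mathbb E[Z(Z-1)]}\ge\frac{2af_0}{1+2af_0}-o(1).$$
Since $|\hat r_i|\le|\tilde r_i|$ and $f_0\ge1/K$, this proves (b). ∎

For $k<2$, put $t_1=t_*\log(1/t_*)$ and $\mathcal I_1=\mathcal I(t_1)$. For $k=2$, all the sets $\mathcal I(t)$ and $\mathcal I_1$ are taken to be empty.

**Lemma 4.** *(a) For every $\delta>0$ there are $\eta,D>0$ with the following property. For any deterministic sequence $t\to0$ with $t\ge Dt_*$, for large $N$ and with probability at least $1-\delta$,*
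$$\|S(w\mathbf 1_{\mathcal I(t)^c})-H\|\le\delta\qquad\text{for all }w\in\mathcal W_\eta\text{ with }w_i\le C_1|\hat r_i|^{k-2}.$$

*(b) With probability tending to one, $|\mathcal I_1|\le p$ and*
$$\tfrac p2\,\mathbb I\preceq\mathbf X_{\mathcal I_1}\mathbf X_{\mathcal I_1}^\top\preceq Cp\,\mathbb I,\qquad\frac1N\sum_{i\notin\mathcal I_1}(1+|\hat r_i|^{k-2})X_iX_i^\top\preceq C\mathbb I .$$

### Proof of Lemma 4

(a) Let $B$ be the union of $B_\eta$, $\mathcal I(t)$ and the exceptional indices of $w$. By Lemma 3(a), $|B|\le4\eta N$ for all $w$ with probability tending to one. Lemma 1 handles $B^c$. The indices in $B$ with $|\hat r_i|>\eta$ contribute at most $C\eta^{k-2}\|\mathbf X_B\|^2/N\le Ce_\eta$. For $k=2$ this bound covers all of $B$.

For $k<2$, it remains to bound
$$T=\Big\|\frac1N\sum_{t<|\hat r_i|\le\eta}|\hat r_i|^{k-2}X_iX_i^\top\Big\| .$$
Divide the range into dyadic intervals. Lemma 6(a), Lemma 3(a) and the concavity of $\phi$ give
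$$\mathbb E[\mathbf 1_{\mathcal G}T]\le C\sum_{j\ge0:\,2^jt<\eta}(2^jt)^{k-2}\Big\{\frac pN+\phi(C2^jt)\Big\}\le CD^{k-2}+Ce_\eta .$$
Choose $\eta$ small and $D$ large, and apply Markov's inequality.

(b) For every fixed $\eta$, the weights $\psi'(\hat r_i)$ belong to $\mathcal W_\eta$ with probability tending to one. They are comparable to $|\hat r_i|^{k-2}$, so the second bound follows from (a).

For the rest, let $k<2$. If $p\le N^{(k-1)/2}$, then $Nt_1\to0$ and $\mathcal I_1$ is empty with probability tending to one. Otherwise $\bar p\le2p$, and $|\mathcal I_1|\le Nt_*\log^2(1/t_*)$ with probability tending to one. Since
$$N\phi\big(t_*\log^2(1/t_*)\big)=o(Nt_*^{2-k})=o(p),$$
parts (a) and (b) of Lemma 6 apply. ∎

### Proof of Theorem 1

We first show that, for a small $h$ and with probability at least $1-C\delta$,
$$\|\nabla\mathcal R_N(\hat\beta+v)-Hv\|\le2\delta\|v\|+C_\delta\omega_N\qquad(\|v\|\le h). \tag{A.8}$$
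Apply (A.2) between $\hat\beta$ and $\hat\beta+v$, and split the sum at $\mathcal I=\mathcal I(Dt_*)$. By (A.1), (A.3) and Lemma 4(a), the part outside $\mathcal I$ is within $\delta\|v\|$ of $Hv$.

By Lemma 3(a), $|\mathcal I|\le C_\delta Nt_*$ with probability at least $1-\delta$. If $p=o(N^{k-1})$, this forces $\mathcal I=\emptyset$. Whenever $\mathcal I$ is nonempty, it forces $\bar p\le2p$ for large $N$. Also $\|\mathbf X_{\mathcal I}\|^2\le Cp$, since $\mathcal I\subset\mathcal I_1$. By (A.1) and the inequalities of Hölder and Young, the part from $\mathcal I$ is at most
$$CN^{-1}\|\mathbf X_{\mathcal I}\|^k|\mathcal I|^{1-k/2}\|v\|^{k-1}\le C_\delta\,\omega_N^{2-k}\|v\|^{k-1}\le\delta\|v\|+C'_\delta\omega_N .$$
This proves (A.8). If $\gamma>0$, the theorem follows from (A.5) and (A.8), after renaming $\delta$.

Suppose $\gamma=0$. Put $\beta=\hat\beta+v$ and $g=\nabla\mathcal R_N(\beta)$, and let $a$ be the right side of (A.8). The step $u_\nu$ minimizes
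$$F_\nu(u)=\mathcal R_\nu(\beta+u)-\mathcal R_\nu(\beta)+[g-\nabla\mathcal R_\nu(\beta)]^\top u,$$
and $\|u_\nu\|\le C(\|v\|+a)$. For small $h$, Lemma 1 and (A.8) give
$$F_\nu(u_\nu)\ge\tfrac12\|u_\nu\|_H^2+v^\top Hu_\nu-\delta\|u_\nu\|^2-a\|u_\nu\| .$$
On the other hand, $F_\nu(u_\nu)\le F_\nu(-v)$, and integrating (A.8) gives
$$\frac1V\sum_\nu F_\nu(-v)=\mathcal R_N(\hat\beta)-\mathcal R_N(\beta)\le-\tfrac12\|v\|_H^2+a\|v\| .$$
Therefore $V^{-1}\sum_\nu\|u_\nu+v\|_H^2\le C\delta\|v\|^2+C_\delta\omega_N^2$. It follows that $\|\bar u+v\|\le C\sqrt\delta\|v\|+C_\delta\omega_N$. Since $\|A^{-1}H-\mathbb I\|\to0$, the theorem follows. ∎

### Proof of Theorem 2

(i) The matrix $J=\mathbb I-\alpha A^{-1}H$ is self-adjoint for $\|\cdot\|_H$, with eigenvalues in $[1-\alpha\Lambda,1-\alpha]$. For every sufficiently small $\delta$, Theorem 1 gives
$$\|\Phi(\hat\beta+v)-\hat\beta\|_H\le\rho\|v\|_H+C_\delta\omega_N$$
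on a fixed ball, with probability at least $1-\delta$. Since $\|\beta^0-\hat\beta\|=o_p(1)$ and $\omega_N\to0$, induction keeps all iterates in this ball and proves (i).

For the other parts we need the derivative of $\Phi$. Suppose no residual vanishes at $\beta$, and no residual of machine $\nu$ vanishes at $\beta+u_\nu$. By the implicit function theorem, $\Phi$ is analytic near $\beta$, and
$$D\Phi(\beta)=(1-\alpha)\mathbb I+\frac\alpha V\sum_\nu(H_\nu^+)^{-1}(H_\nu-H_N). \tag{A.9}$$
Here $H_\nu$ and $H_N$ are the local and pooled Hessians at $\beta$, and $H_\nu^+$ is the local Hessian at $\beta+u_\nu$. By Lemma 3 this applies at $\hat\beta$, where it becomes
$$D\Phi(\hat\beta)=\mathbb I-\alpha PH_N,\qquad P=V^{-1}\textstyle\sum_\nu H_\nu^{-1}.$$

(ii) Fix $a>0$ and suppose that $|\hat r_i|\le a/N$ for an observation $i$ on machine $\nu$. Since $Nt_1\to\infty$, we have $i\in\mathcal I_1$. By Lemma 4(b), there is a vector $z$ with
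$$X_i^\top z=1,\qquad X_j^\top z=0\quad(j\in\mathcal I_1\setminus\{i\}),\qquad\|z\|^2\le2/p .$$
The second bound of Lemma 4(b) gives $V^{-1}\sum_{\mu\ne\nu}z^\top H_\mu z\le C/p$. Two applications of Cauchy–Schwarz yield
$$X_i^\top PX_i\ge\frac1V\sum_{\mu\ne\nu}\frac1{z^\top H_\mu z}\ge\frac{(V-1)^2}{V\sum_{\mu\ne\nu}z^\top H_\mu z}\ge cp .$$
Consequently
$$\lambda_{\max}(PH_N)\ge\psi'(\hat r_i)X_i^\top PX_i/N\ge c\,a^{k-2}p/N^{k-1}.$$
For $\theta'<\theta$, this exceeds $2/\alpha$ for large $N$ if $a=c'(\alpha\theta')^{1/(2-k)}$ with $c'$ small. Apply Lemma 3(b) and let $\theta'\uparrow\theta$.

(iii) Here $\gamma>0$. Lemmas 1 and 2 give $H_N\succeq H-o_p(1)\mathbb I$ and $\|P-A^{-1}\|=o_p(1)$. Hence $\lambda_{\max}(PH_N)\ge\Lambda-o_p(1)$, which proves instability.

Under independence, $H=(\mathbb EW)\mathbb I$ and $A=H/\Lambda$. Let $g=\nabla\mathcal R_N(\hat\beta+v)$. For $v$ in a small fixed ball, Lemma 1 and (A.1) give
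$$(\mathbb EW-\delta)\|v\|\le\|g\|\le C\|v\|^{k-1}.$$
Then (A.5) gives $\|v+\alpha\bar u\|\ge(\alpha\Lambda-1-C\delta)\|v\|$, which is (4.2).

The final equivalence follows from (i)–(iii), with (ii) applied along a subsequence. ∎

To prove Theorem 3 we combine a local cone argument with control of preimages of null sets, as Lee et al. (2016) did for gradient descent. Their map is a diffeomorphism. The following lemma replaces that property.

**Lemma 5.** *Under the conditions of Theorem 3, almost surely the preimage under $\Phi$ of every null set is null.*

### Proof of Lemma 5

It suffices to show that $\Phi$ is a local diffeomorphism at almost every point. By Fubini's theorem, we may fix $\beta$ and prove this for almost all data. Parametrize the data by the local designs $\mathbf X_\nu$ and the residual vectors $r_\nu$ at $\beta$. Put $r_\nu^+=r_\nu-\mathbf X_\nu u_\nu$, $g_\nu=-\mathbf X_\nu^\top\psi(r_\nu)/n$ and $g=V^{-1}\sum g_\nu$. The step $u_\nu$ is characterized by
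$$\mathbf X_\nu^\top\{\psi(r_\nu)-\psi(r_\nu^+)\}=-ng. \tag{A.10}$$

Let $\Omega$ be the open set on which all designs have full rank, $g\neq0$, and no entry of any $r_\nu$ or $r_\nu^+$ vanishes. We check that its complement is null. Fix full-rank designs with nonzero rows, and fix $r_\nu$. If an entry of $r_\nu^+$ vanishes, then $g_\nu-g$ lies in the image under $\nabla\mathcal R_\nu$ of a finite union of hyperplanes. This image is null, because $\nabla\mathcal R_\nu$ is smooth on each relatively open face of the arrangement. For $\mu\ne\nu$, the map $r_\mu\mapsto g$ is a submersion off the coordinate hyperplanes. So this event and the event $g=0$ are both null.

On $\Omega$, the determinant of (A.9) is analytic in the data. It suffices to show that it cannot vanish on a nonempty open set $O\subset\Omega$. Suppose it does, and choose a point of $O$.

We may assume that $u_1$ and $u_2$ are not parallel. Indeed, since $p\ge3$, there is $a\ne0$ orthogonal to $g$ and $g_2$. Replacing $\mathbf X_2$ by $\mathbf X_2(\mathbb I+xag^\top)$ preserves $g_2$, $g$ and $r_2^+$, and replaces $u_2$ by $u_2-x(g^\top u_2)a$. Since $g^\top u_1$ and $g^\top u_2$ are nonzero, this vector is parallel to $u_1$ for at most one $x$.

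For $j=1,2$, choose an $n\times p$ matrix $Z_j$ whose kernel is spanned by $u_j$ and whose range is orthogonal to $\psi(r_j)$ and $\psi(r_j^+)$. This is possible because $n-2\ge p-1$. Replace $\mathbf X_j$ by $\mathbf X_j(x)=\mathbf X_j+xZ_j$. By (A.10), all the vectors $g_\nu$, $u_\nu$, $r_\nu$ and $r_\nu^+$ stay fixed. The determinant of (A.9) is therefore a rational function of $x$ that vanishes near $0$. We show that it is nonzero for large $x$.

By (A.10), $|g^\top y|\le C\|\mathbf X_j(x)y\|$ for all $y$, where constants now depend on the chosen point. Since $g^\top u_j\ne0$, we have $\|y\|\le C(|g^\top y|+\|Z_jy\|)$. Also $x\|Z_jy\|\le\|\mathbf X_j(x)y\|+C\|y\|$. For large $x$ these inequalities give
$$H_j^+(x)\succeq c(\mathbb I+x^2Z_j^\top Z_j).$$
Along a sequence $x\to\infty$, the inverse $H_j^+(x)^{-1}$ thus converges to some $Q_j\succeq0$ with $Q_jZ_j^\top=0$. Moreover,
$$x^{-2}H_j(x)\to G_j:=n^{-1}Z_j^\top\operatorname{diag}(\psi'(r_j))Z_j,\qquad Q_jG_j=0 .$$
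Hence $x^{-2}$ times (A.9) converges to
$$-\frac\alpha{V^2}\Big(Q_1+Q_2+\sum_{\nu\ge3}(H_\nu^+)^{-1}\Big)(G_1+G_2).$$
The first factor in parentheses is positive definite because $V\ge3$. The second is positive definite because $u_1$ and $u_2$ are not parallel. The limit is nonsingular, which is a contradiction. ∎

### Proof of Theorem 3

The matrix $D\Phi(\hat\beta)$ is diagonalizable with real eigenvalues. Split $\mathbb R^p=E_+\oplus E_-$ according to whether their modulus exceeds one. Choose norms in which $D\Phi(\hat\beta)$ expands $E_+$ by a factor $\mu>1$ and does not expand $E_-$, and use the maximum of the two norms. On a small closed ball around $\hat\beta$, the nonlinear part of $\Phi$ is $\delta$-Lipschitz, with $\mu-\delta>1+\delta$.

Suppose two orbits remain in this ball, and their difference $d\ne0$ satisfies $\|d_-\|\le\|d_+\|$. The next difference satisfies the same inequality, and $\|d_+\|$ grows by a factor of at least $\mu-\delta$. This cannot continue forever. So the closed set $F$ of points whose orbits remain in the ball meets each translate of $E_+\ne\{0\}$ at most once. By Fubini's theorem, $F$ is null.

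Every convergent orbit eventually enters $F$, and $\bigcup_t\Phi^{-t}(F)$ is null by Lemma 5. Under (4.2), an orbit that eventually stays within distance $h$ of $\hat\beta$ must hit $\hat\beta$, and therefore converges. This proves the last statement. ∎

### Proof of Theorem 4

Regard the quantities in (4.1) as functions of $\xi\in(0,\infty)$. The ratio $p/n$ increases continuously and strictly from $0$ to $1$, and $\Lambda$ does so from $1$ to $\infty$. This defines $\kappa_*$.

(i) Under independence, $\Lambda=\xi\,(\mathbb EW)\,n/p$. Setting $\Lambda=2$ gives (4.3), whose left side is strictly increasing in $\kappa$. By Jensen's inequality, that side is at most $\kappa/(\kappa+2)$, with equality only for constant $W$.

(ii) Put $a=k-1$ and $\xi=\theta^{1/a}$, with $\theta\in[0,1)$ fixed. In $\mathbb E[W/(1+\xi W)\mid X]$, the region $|\varepsilon|>1$ contributes $O(a)$. Replacing the density by $f(0\mid X)$ on $[-1,1]$ also costs $O(a)$. After the substitution $y=|\varepsilon|^a$, what remains is
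$$f(0\mid X)\sum_{b\in(\tau,\,1-\tau)}\int_0^1\frac{kb\,dy}{1+kba\,y(\theta/y)^{1/a}}=f(0\mid X)\{1-\theta+o(1)\},$$
where the sum has the two terms $b=\tau$ and $b=1-\tau$. The errors are uniform in $X$ and in the law. The case $\theta=0$ describes $H$.

Hence $\Lambda\to1/(1-\theta)$. Also $(p/n)^a=\theta\,\{\mathbb E[W/(1+\xi W)]\}^a\to\theta$. Taking $\theta$ on either side of $1/2$ proves (ii). ∎

### Proof of Corollary 1

Work on the oracle event. For $\beta$ near $\hat\beta^o$, the penalty weights are $0$ on $\mathcal S$ and $\lambda$ outside it. The local surrogate minimizer restricted to $\mathcal S$ is continuous in $\beta$. At $\beta=\hat\beta^o$ it equals $\hat\beta^o$, and the surrogate gradient there is $\nabla\mathcal R_N(\hat\beta^o)$.

The strict optimality inequalities outside $\mathcal S$ therefore persist nearby, so the restricted minimizer is the unique penalized minimizer. Near $\hat\beta^o$, the SCAD map is thus continuous, takes values in $\mathbb R^{\mathcal S}$, and agrees on $\mathbb R^{\mathcal S}$ with $\Phi$ for the active covariates. Apply Theorem 2. ∎

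### Proof of Theorem 5

Work on the event of Lemma 4(b), and write $\mathcal I=\mathcal I_1$. Put $v=\beta^t-\hat\beta$ and $q=\sigma(y^t-\psi(\hat r))$. A superscript $+$ denotes the next round. Let
$$\tilde w_i=\frac{\psi[\hat r_i,z_i]}{1+\sigma\psi[\hat r_i,z_i]},\qquad\theta_i=\sigma\tilde w_i\in[0,1].$$
Equation (3.1) gives
$$z_i-\hat r_i=(1-\theta_i)(q_i-X_i^\top v),\qquad q_i^+=\theta_i(q_i-X_i^\top v). \tag{A.11}$$
Set $U=\mathbf X_{\mathcal I}/\sqrt p$, $b=q_{\mathcal I}/\sqrt p$ and $\Theta=\operatorname{diag}(\theta_i)_{i\in\mathcal I}$. Since $\sum_i\psi(\hat r_i)X_i=0$,
$$b^+=\Theta(b-Uv),\qquad g^t=S(\tilde w\mathbf 1_{\mathcal I^c})v-sU^\top b^+-\frac1N\sum_{i\notin\mathcal I}\tilde w_iq_iX_i. \tag{A.12}$$

*Step 1: a contraction valid for every $\Theta$.* First consider the idealized update
$$v^+=v-\alpha A^{-1}(Hv-sU^\top b^+).$$
As in the primal–dual analysis of Du and Hu (2019), we measure $v$ relative to its best response. Put
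$$d=v-sH^{-1}U^\top b,\qquad\mathcal E^2=\|b\|^2+s^{-3/2}\|d\|_H^2 .$$
Let $x=b-Uv=(\mathbb I-sUH^{-1}U^\top)b-Ud$. The eigenvalues of $UH^{-1}U^\top$ lie in $[c,C]$, so $\|x\|\le(1-cs)\|b\|+C\|d\|_H$ for small $s$. Since $0\le\theta_i\le1$,
$$\|b^+\|^2+\|x-b^+\|^2\le\|x\|^2\le(1-cs)\|b\|^2+Cs^{-1}\|d\|_H^2 .$$

With $J=\mathbb I-\alpha A^{-1}H$, we have $d^+=J\{d+sH^{-1}U^\top(b-b^+)\}$. Moreover,
$$\|b-b^+\|\le\|x-b^+\|+C\|d\|_H+Cs\|b\| .$$
The norm $\|J\|_H$ is bounded away from one. So there is $\rho_1<1$, independent of small $s$, with
$$\|d^+\|_H^2\le\rho_1\|d\|_H^2+Cs^2\|x-b^+\|^2+Cs^4\|b\|^2 .$$
Combining these bounds gives
$$(\mathcal E^+)^2\le(1-cs+Cs^{5/2})\|b\|^2+(\rho_1+C\sqrt s)s^{-3/2}\|d\|_H^2-(1-C\sqrt s)\|x-b^+\|^2 .$$
For small $s$, it follows that $\mathcal E^+\le(1-c_2s)\mathcal E$ for a constant $c_2>0$. Fix such an $s$.

*Step 2: the actual update.* Define
$$|q|_*^2=\frac1N\sum_{i\notin\mathcal I}(1+|\hat r_i|^{k-2})q_i^2 .$$
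Outside $\mathcal I$, (A.1) gives $\theta_i\le\iota_N^2$, where $\iota_N^2=C_1\sigma t_1^{k-2}\to0$. For $k=2$, take $\iota_N^2=C_1\sigma$. By (A.11) and Lemma 4(b),
$$|q^+|_*\le\iota_N^2(|q|_*+C\|v\|).$$
By Cauchy–Schwarz, the last term in (A.12) has norm at most $C|q|_*$.

Let $\mathcal L=\mathcal E+|q|_*/\iota_N$ and fix a small $\delta$. By (A.11), $\|z-\hat r\|\le C_s\mathcal L\sqrt N$. Therefore (A.3) and Lemma 4(a) apply whenever $\mathcal L$ is below a small constant depending on $\delta$. With probability at least $1-\delta-o(1)$, for all such states,
$$\|g^t-(Hv-sU^\top b^+)\|\le C_s(\delta+\iota_N)\mathcal L,\qquad\|g^t\|\le C_s\mathcal L .$$
By (A.5), the actual $v^+$ differs from the idealized one by at most $C_s(\delta+\iota_N)\mathcal L$. Thus, for small $\delta$ and large $N$,
$$\mathcal L^+\le(1-c_2s)\mathcal E+C_s(\delta+\iota_N)\mathcal L\le(1-c_2s/2)\mathcal L .$$

Initially, (A.1) and $|\mathcal I|\le p$ give $|q^0|_*\le C\iota_N^2\|v^0\|$ and $\|b^0\|\le C\sigma\|v^0\|^{k-1}$. Hence the initial value of $\mathcal L$ is $o_p(1)$, and the contraction applies in every round by induction. Since $\|v\|\le C_s\mathcal L$ and $\delta$ is arbitrary, the theorem holds with $\rho=1-c_2s/2$. ∎

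## Appendix B. An auxiliary lemma

**Lemma 6.** *Consider $M$ observations satisfying Assumption 2.*

*(a) For $1\le j\le M$, with probability at least $1-e^{-4M\phi(j/M)}$, every $B$ with $|B|\le j$ satisfies $\|\mathbf X_B\|^2\le C\{p+M\phi(j/M)\}$. These events hold for all $j$ together with probability at least $1-M^{-3}$.*

*(b) There is $c>0$ such that, if $p$ is large and $M\phi(j/M)\le cp$, then with probability at least $1-2e^{-cp}$ every $B$ with $|B|\le j$ satisfies $\mathbf X_B\mathbf X_B^\top\succeq(p/2)\mathbb I$.*

*(c) If $p/M\to y\in(0,1)$ and $c<(1-\sqrt y)^2$, the expected number of eigenvalues of $M^{-1}\sum X_iX_i^\top$ below $c$ is $o(M)$.*

### Proof of Lemma 6

There are at most $e^{M\phi(j/M)}$ sets of size $j$.

(a) For a unit vector $v$ and $|B|=j$, Assumption 2 gives $\mathbb P(\|\mathbf X_Bv\|^2>K^2x)\le2^je^{-x}$. Take a union bound over $B$ and over a net of the sphere. The last assertion follows from $M\phi(j/M)\ge\log M$.

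(b) Keep only the $p'\ge p-K$ independent coordinates. Then $\mathbf X_B^\top$ has independent, centered, isotropic, sub-Gaussian rows. By Theorem 4.6.1 of Vershynin (2018), its smallest singular value is at least $\sqrt{p'}-C(\sqrt j+x)$ with probability at least $1-2e^{-x^2}$. Take $x$ to be a small multiple of $\sqrt p$ and apply a union bound.

(c) The independent coordinates satisfy Lindeberg's condition. Their empirical spectral distribution therefore converges to the Marchenko–Pastur law, supported on $[(1-\sqrt y)^2,(1+\sqrt y)^2]$ (Bai and Silverstein, 2010, Theorem 3.10). By interlacing, the other coordinates change the count by at most $K$. ∎

## References

Arcones, M. A. (1996). The Bahadur–Kiefer representation of $L_p$ regression estimators. *Econometric Theory* 12.

Atanane, A., Mkhadri, A., Oualkacha, K. (2026). Efficient and robust variable selection in large-scale data via $L^k$-quantile regression with distributed computation and inference. arXiv:2611.37812.

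Bai, Z. D., Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Chambolle, A., Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.

Chen, X., Liu, W., Zhang, Y. (2022). First-order Newton-type estimator for distributed estimation and inference. *J. Amer. Statist. Assoc.* 117.

Dereziński, M., Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546.

Donoho, D., Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

Du, S. S., Hu, W. (2019). Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. *AISTATS*.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110.

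Fan, J., Guo, Y., Wang, K. (2023). Communication-efficient accurate statistical estimation. *J. Amer. Statist. Assoc.* 118.

Fan, J., Xue, L., Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

Jiang, Y., Lin, F., Zhou, Y. (2021). The $k$th power expectile regression. *Ann. Inst. Statist. Math.* 73.

Jordan, M. I., Lee, J. D., Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.

Lee, J. D., Simchowitz, M., Jordan, M. I., Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.

Niu, C., Liao, Z., Ling, Z., Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

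Rosenblatt, J. D., Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Inf. Inference* 5.

Shamir, O., Srebro, N., Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Silverstein, J. W., Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.

Tan, K. M., Battey, H., Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *J. Mach. Learn. Res.* 23.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, F., Pilanci, M. (2023). Optimal shrinkage for distributed second-order optimization. *ICML*; arXiv:2402.01956.
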